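\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\AAA}{\mathsf{A}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Weighted Group Lasso for disjoint groups: a proof by projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Elvetun, Nielsen and Sudheer, motivated by electroencephalography (EEG), which states that weighted group pursuit recovers several sources if their group images are disjoint. By projecting the data onto the column space of each active group, we reduce its proof to one application of the triangle inequality and the fact that a projection does not increase length. Neither Cauchy--Schwarz estimates nor a dual certificate are needed. The case of equality shows exactly when the solution is unique. The same inequality also yields an explicit solution of the weighted Group Lasso problem with several groups, a case which those authors left open.
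\end{abstract}

\section{Introduction}

In EEG source localization, one seeks the positions and moments of a few current dipoles in the brain, given the potentials they generate on the scalp \cite{Ham93}. After discretization, the task is to solve an underdetermined system
\[
\AAA\xx=\bb,
\]
with lead field matrix $\AAA$ and recorded data $\bb$. The entries of $\xx$ come in groups of three, each holding the dipole moment at one candidate position.

The choice of regularization matters. Unweighted penalties favor positions near the electrodes (\emph{depth bias}), and entrywise penalties favor moments along the coordinate axes (\emph{angle bias}). Elvetun, Nielsen and Sudheer \cite{ENS} counter both effects by penalizing the Euclidean norm of the signal generated by each group. Their main theoretical result, \cite[Theorem 3.4]{ENS}, says that the true source has the smallest penalty among all sources that fit the data, provided that its active groups have disjoint \emph{group images}. The purpose of this note is to give a simpler proof of that theorem.

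\section{Theoretical background}

\subsection{The Group Lasso formulation}

The Group Lasso goes back to Yuan and Lin \cite{YL06}, where one also finds the groupwise soft thresholding formula used in Section \ref{sec:lasso}. The penalty considered here is that of the standardized Group Lasso of Simon and Tibshirani \cite{ST12}. The viewpoint that a group enters this penalty through its column space, and through the projection onto that space, is also present in their work.

Exact recovery of group sparse vectors has been established under restricted isometry conditions \cite{EM09} and, for the present penalty, under bounds on the coherence of the column spaces; see \cite{EV12} and the references therein. The disjointness condition of \cite{ENS} is of another kind, since it allows the column space of an inactive group to be arbitrarily close to that of an active one.

\subsection{Application to well-separated sources}

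For groups with one member, recovery under disjointness was proved by Elvetun and Nielsen \cite[Theorem 4.2]{EN24} and extended to general weighting operators in \cite[Theorem 4.5]{ENS25}. These proofs use the dual certificate method, cf.\ \cite{Fuc04}: One constructs a certificate from normalized images, checks one condition on the support and another off it, and invokes a separate theorem that turns a certificate into optimality. Regularized counterparts for such groups, with the weighting $\BB=\AAA^\dagger$ in the notation below, are derived by means of subgradients in \cite[Section 4.2]{EN24}.

For general groups, the only proof we know of is the one in \cite{ENS}. It writes each norm as the square root of an inner product and restricts that inner product to a group image. It then applies the Cauchy--Schwarz inequality in the data space, applies it again to the sum over the active groups, cancels a common factor, and ends with the triangle inequality. For a single group, on the other hand, \cite[Theorem 3.2]{ENS} needs only the triangle inequality.

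Our contribution is to observe that the single group argument works for any number of groups once the data are projected. From \cite{ENS} we keep that argument, as well as the idea that disjointness prevents a group from being counted twice. Both Cauchy--Schwarz steps, the square roots and the cancellation disappear, and the one-line estimate \eqref{eq:key} remains. This estimate does not involve the true source or the constraint, which is why it also settles the regularized problem posed at the end of \cite[Section 3.2]{ENS}.

\section{Analysis}

We use the setting of \cite{ENS}:
\begin{itemize}
\item $\CC=\BB\AAA\in\mathbb{R}^{q\times n}$, where $\BB$ is a weighting matrix. In what follows, $\CC$ may be any real matrix.
\item $G$ is a partition of $\{1,\dots,n\}$ into groups of arbitrary sizes. The entries of $\xx$ and the columns of $\CC$ indexed by $g\in G$ form $\xx_g$ and $\CC_g$, so that $\CC\xx=\sum_{g\in G}\CC_g\xx_g$.
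\item A vector $\xx$ is \emph{supported on} $J\subset G$ if $\xx_g=0$ for all $g\notin J$. The true source is denoted by $\xx^*$, and all norms are Euclidean.
\end{itemize}
In addition, we let $\PP_g$ be the orthogonal projection of $\mathbb{R}^q$ onto the column space $\Ran(\CC_g)$.

\subsection{Group pursuit}

The group pursuit problem reads
\begin{equation}\label{eq:pursuit}
\min_{\xx}\sum_{g\in G}\|\CC_g\xx_g\|\quad\text{subject to}\quad\CC\xx=\CC\xx^*.
\end{equation}
The \emph{group image} $\zeta_g$ of $g\in G$ consists of the groups $h\in G$ that meet the support of $\CC^T\CC_g\xx_g$ for some $\xx_g$. The hypothesis of \cite[Theorem 3.4]{ENS} is the following condition on a set $J\subset G$.

\begin{assumption}\label{ass:disjoint}
The group images $\zeta_g$, $g\in J$, are pairwise disjoint.
\end{assumption}

The part of $\CC^T\CC_g\xx_g$ indexed by $h$ is $\CC_h^T\CC_g\xx_g$. Thus $h\in\zeta_g$ means that $\CC_h^T\CC_g\neq0$, or equivalently that $\PP_g\CC_h\neq0$, and the assumption says:
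\begin{equation}\label{eq:one}
\text{for each } h\in G,\text{ there is at most one } g\in J \text{ with } \PP_g\CC_h\neq0.
\end{equation}

\begin{theorem}[Recovery of disjoint groups]\label{thm:main}
If $J$ satisfies Assumption \ref{ass:disjoint} and $\xx^*$ is supported on $J$, then $\xx^*$ solves \eqref{eq:pursuit}.
\end{theorem}

\begin{proof}
Since $\PP_h\CC_h=\CC_h$, property \eqref{eq:one} gives $\PP_g\CC_h=0$ for distinct $g,h\in J$. Hence
\begin{equation}\label{eq:read}
\PP_g\CC\xx=\CC_g\xx_g\quad\text{if } g\in J \text{ and } \xx \text{ is supported on } J.
\end{equation}
For every $\yy\in\mathbb{R}^n$,
\begin{equation}\label{eq:key}
\sum_{g\in J}\|\PP_g\CC\yy\|
\;\le\;\sum_{h\in G}\sum_{g\in J}\|\PP_g\CC_h\yy_h\|
\;\le\;\sum_{h\in G}\|\CC_h\yy_h\|.
\end{equation}
The first step is the triangle inequality. The second holds because the inner sum has at most one nonzero term, by \eqref{eq:one}, and $\PP_g$ does not increase length. If $\CC\yy=\CC\xx^*$, then by \eqref{eq:read} the left-hand side of \eqref{eq:key} is $\sum_{g\in J}\|\CC_g\xx_g^*\|$, which is the cost of $\xx^*$.
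\end{proof}

This is the full conclusion proved in \cite[Theorem 3.4]{ENS}, under the same hypothesis. It is written there as $\xx^*=\argmin$, but the equality sign cannot be read as uniqueness in general: For $\CC=(1\;\;1)$, with two groups of one member and $J$ containing only the first, both $\xx^*=(1,0)^T$ and $(0,1)^T$ solve \eqref{eq:pursuit}. The next condition is exactly what uniqueness requires.

\begin{assumption}\label{ass:unique}
Every $\CC_h$, $h\in G$, is injective, and no nonzero vector $\CC_g\xx_g^*$ belongs to $\Ran(\CC_h)$ for a group $h\neq g$.
\end{assumption}

When there are at least two groups, this follows from \cite[Assumption 3.1]{ENS}, which requires the columns of any two groups to be jointly linearly independent.

\begin{theorem}[Uniqueness]\label{thm:unique}
In the setting of Theorem \ref{thm:main}, $\xx^*$ is the only solution of \eqref{eq:pursuit} if and only if Assumption \ref{ass:unique} holds.
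\end{theorem}

\begin{proof}
Let the assumption hold and let $\yy$ be a solution. Then every estimate used in \eqref{eq:key} is an equality. Suppose that $\yy_h\neq0$, so that $\CC_h\yy_h\neq0$. By equality in the second step, some $\PP_g$ with $g\in J$ preserves the length of $\CC_h\yy_h$, that is, $\PP_g\CC_h\yy_h=\CC_h\yy_h$. By equality in the triangle inequality, the sum $\PP_g\CC\yy=\CC_g\xx_g^*$ is a positive multiple of this nonzero term, and the assumption forces $h=g$. Hence $\yy$ is supported on $J$. Now \eqref{eq:read} gives $\CC_g\yy_g=\CC_g\xx_g^*$ for all $g\in J$, and so $\yy=\xx^*$.

Conversely, if $\CC_h\zz=0$ with $\zz\neq0$, add $\zz$ to $\xx_h^*$. If $\CC_h\zz=\CC_g\xx_g^*\neq0$ with $h\neq g$, add $\zz$ to $\xx_h^*$ and replace $\xx_g^*$ by $0$. In each case we obtain a different feasible vector whose cost is at most that of $\xx^*$.
\end{proof}

Assumption \ref{ass:disjoint} is void when $J$ has one element, so these results include the single group theorem \cite[Theorem 3.2]{ENS}.

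\subsection{Group Lasso}\label{sec:lasso}

We turn to the regularized problem of minimizing
\[
\mathcal{T}_\alpha(\xx)=\frac12\|\CC\xx-\CC\xx^*\|^2+\alpha\sum_{g\in G}\|\CC_g\xx_g\|,\qquad\alpha>0.
\]
Here \eqref{eq:key} splits the problem into one elementary problem for each active group.

\begin{theorem}[Regularized recovery of disjoint groups]\label{thm:lasso}
Let $J$ satisfy Assumption \ref{ass:disjoint}, let $\xx^*$ be supported on $J$, and let $\alpha>0$. Then $\mathcal{T}_\alpha$ is minimized by the vector $\xx^\alpha$ given by
\[
\xx_g^\alpha=\gamma_g\xx_g^*,\qquad
\gamma_g=\begin{cases}
1-\alpha/\|\CC_g\xx_g^*\| & \text{if } \|\CC_g\xx_g^*\|>\alpha,\\
0 & \text{otherwise.}
\end{cases}
\]
Under Assumption \ref{ass:unique}, there is no other minimizer.
\end{theorem}

\begin{proof}
For $\yy\in\mathbb{R}^n$ and $g\in J$, put $\uu_g=\PP_g\CC\yy$ and $\vv_g=\PP_g\CC\xx^*=\CC_g\xx_g^*$. The spaces $\Ran(\CC_g)$, $g\in J$, are mutually orthogonal, since $\PP_g\CC_h=0$ for distinct $g,h\in J$. Bessel's inequality and \eqref{eq:key} therefore give
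\begin{equation}\label{eq:split}
\mathcal{T}_\alpha(\yy)\ge\sum_{g\in J}\Big(\frac12\|\uu_g-\vv_g\|^2+\alpha\|\uu_g\|\Big).
\end{equation}
With $\rho=\|\uu_g\|$, the term indexed by $g$ is at least $\frac12(\rho-\|\vv_g\|)^2+\alpha\rho$, with equality if $\uu_g$ is a nonnegative multiple of $\vv_g$. Over $\rho\ge0$, this quadratic is smallest at $\rho=\gamma_g\|\vv_g\|$. The term is thus minimized by $\uu_g=\gamma_g\vv_g$. For $\yy=\xx^\alpha$, identity \eqref{eq:read} gives $\uu_g=\CC_g\xx_g^\alpha=\gamma_g\vv_g$ for all $g\in J$, and \eqref{eq:split} is an equality by Pythagoras' theorem. Hence $\xx^\alpha$ is a minimizer.

Any minimizer $\yy$ satisfies $\CC\yy=\CC\xx^\alpha$, because the penalty is convex and the fidelity term is a strictly convex function of $\CC\yy$. It then also has the same penalty as $\xx^\alpha$. If $\xx^*$ satisfies Assumption \ref{ass:unique}, so does $\xx^\alpha$, and Theorem \ref{thm:unique} applied to $\xx^\alpha$ yields $\yy=\xx^\alpha$.
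\end{proof}

Taking $J=\{g^*\}$ and $\alpha<\|\CC_{g^*}\xx^*_{g^*}\|$, we recover \cite[Theorem 3.5]{ENS}.

\section{Conclusion}

Disjointness of the group images means that each column space is orthogonal to all but at most one of the active column spaces. Read in this way, the condition gives the recovery theorem of \cite{ENS} through the single estimate \eqref{eq:key}. The same estimate characterizes uniqueness and solves the regularized problem. In EEG terms, under Assumptions \ref{ass:disjoint} and \ref{ass:unique}, every dipole with $\|\CC_g\xx_g^*\|>\alpha$ is recovered with its true position and orientation, and no false dipole appears. As in \cite{ENS}, the analysis concerns exact data and exact disjointness; we refer to that paper for numerical experiments with noise and a realistic head model.

\end{document}
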